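# Learned oracles and the Lovász Local Lemma: a worst-case hardness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramer, Boes and Eisert train neural networks to output product distributions, called oracles, that make a SAT instance satisfy the Lovász Local Lemma (LLL). We determine how much this approach can gain in the worst case for large clause width. Suppose a $k$-CNF formula has an unknown product oracle, with all marginals within $\delta<1/2$ of $1/2$, that satisfies the LLL with multiplicative slack $S$. Put $S^*=(1-4\delta^2)^{-k/2}$. If $S$ exceeds $S^*$ by a fixed factor, then the Moser–Tardos algorithm with fair coins solves the formula in a linear expected number of steps. If $\delta>0$ is fixed, $k$ is large and $S=S^*/k^{C}$ for a suitable $C=C(\delta)$, then no randomized polynomial-time algorithm solves all such formulas unless $\mathsf{NP}\subseteq\mathsf{BPP}$. In that regime no such algorithm can even guarantee an LLL loss one percent below that of the untrained uniform oracle, although loss zero is attainable. The lower bound rests on a new hardness theorem for formulas with $O(k2^k)$ occurrences per variable in which one assignment makes nearly half the literals of every clause true.

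## I. Introduction

The Moser–Tardos (MT) algorithm repeatedly resamples the variables of a violated clause. It is fast whenever its sampling distribution satisfies the Lovász Local Lemma [2]. Kramer, Boes and Eisert [1] turn this guarantee into a training objective. An *oracle factory* maps a formula to a product distribution, and their *LLL loss* measures how far this distribution is from satisfying the lemma. They stress that a useful oracle can be far from perfect, and they ask how far better factories can take the method.

We study the worst-case form of this question. Some restriction is needed, because every solution is itself an oracle of loss zero. We therefore assume that a *weak* oracle exists, with each variable only slightly biased, and that it satisfies the lemma with room to spare. Can an efficient factory make use of this?

The answer changes at an explicit amount of slack. Above it, fair coins already succeed. Slightly below it, no efficient factory can guarantee any constant-factor improvement over the loss of fair coins.

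### A. Contributions

- **A lower bound for all efficient factories (Theorem III.3).** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, fix $\delta,\varepsilon>0$, and let $k$ be large. On formulas that have an oracle of bias $\delta$ and slack $S^*/k^{O(1)}$, no polynomial-time factory always gets below $1-\varepsilon$ times the untrained loss. Hardness persists for bias as small as $c\sqrt{\ln k/k}$, with $c>1$, and any fixed slack.
- **A nearly matching upper bound (Theorem III.1).** With slack a fixed factor above $S^*$, the uniform MT algorithm takes linearly many steps in expectation. For fixed $\delta$ and $\varepsilon$, the two bounds differ by a factor polynomial in $k$, while $S^*$ is exponential in $k$. The factor is $O(k^2)$ when $k+2$ is a power of two.
- **Hard formulas near the LLL threshold (Theorem III.2).** For $k\ge6$ and $O(k2^k/\varepsilon^2)$ occurrences per variable, the following two cases are hard to distinguish under randomized reductions. In the first, some assignment makes $k/2-O(\log k)$ literals true in every clause. In the second, every assignment violates a $(1-\varepsilon)2^{-k}$ fraction of the clauses.

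### B. Related work

*Hardness of SAT with few occurrences.* Satisfiability becomes NP-hard at $(2/e+o(1))2^k/k$ occurrences per variable [6, 7]. These results do not promise a weak oracle with slack. Gao, He and Jiang [15] recently proved exponential separations between MT and WalkSAT on 3-CNF with few occurrences. Our lower bound is conditional, but applies to every efficient algorithm. Harvey and Vondrák [14] give cryptographic hardness for the LLL over general probability spaces. Here the measure is a product, and the difficulty is that it is unknown.

*Promise SAT.* The closest earlier result is due to Austrin, Guruswami and Håstad [5]. They show that finding a solution is NP-hard even if some assignment makes $\lceil k/2\rceil-1$ literals true in every clause. Their theorem does not control the number of occurrences, which determines the slack. Guruswami and Lee [10] prove related results for nearly balanced hypergraph colorings. Håstad [9] obtains the optimal soundness for satisfiable formulas, without a promise of many true literals.

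Theorem III.2 gives up a few literals compared with Ref. [5]. In return, it combines a promise on every clause with optimal soundness and an occurrence bound within $O(k^2/\varepsilon^2)$ of the LLL threshold. We start from Chan's theorem [4] and sparsify as Trevisan does [8]. The additional step is a repair argument that removes the completeness error.

*Resampling from the wrong distribution.* Achlioptas, Iliopoulos and Kolmogorov [11] analyze local search against an arbitrary reference measure. Their charges use worst-case likelihood ratios, and would require slack $(1-2\delta)^{-k}$ here. Achlioptas, Iliopoulos and Vlassis [12] use the Shannon entropy of a step. We use relative entropy, together with the standard counting of Refs. [13, 16].

## II. Methods

### A. SAT

A $k$-CNF formula $\phi$ has $n$ variables and clauses $c_1,\dots,c_m$, each on exactly $k$ distinct variables. We write $V(c_j)$ for the variables of $c_j$, and $\phi(x)$ for the number of clauses violated by $x$. The set $\Gamma^+(j)$ consists of the indices of all clauses that share a variable with $c_j$, including $j$.

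### B. Oracle-based local search and the LLL loss

An *oracle* $O$ is a distribution $P_O$ on $\{0,1\}^n$. Let $P_O(j)$ be the probability that a sample violates $c_j$. The MT algorithm with oracle $O$ starts from a sample. In each step it selects a violated clause and overwrites its variables with those of a fresh sample. The selection rule may depend arbitrarily on the past.

For a product oracle $O$ and weights $\mu:[m]\to[0,\infty)$, put

$$\ell_{O,\mu}(j)=\max\Big\{0,\;P_O(j)\prod_{i\in\Gamma^+(j)}(1+\mu(i))-\mu(j)\Big\}.$$

The LLL loss of Ref. [1] is $L_z(O,\mu)=\|\ell_{O,\mu}\|_z$, where $1\le z\le\infty$. The uniform oracle with $\mu=0$ has loss $2^{-k}m^{1/z}$, which we call the *untrained loss*. We use the following consequence of a theorem of Harris and Srinivasan [3], quoted in Ref. [1].

**Proposition II.1.** *For every product oracle $O$ and every $\mu$, some assignment $x$ has $\phi(x)\le L_1(O,\mu)$.*

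### C. Bias and slack

A product oracle has *bias at most $\delta$* if all its marginals lie in $[\frac12-\delta,\frac12+\delta]$. It has *slack $S$* if, for some $\mu$,

$$S\,P_O(j)\prod_{i\in\Gamma^+(j)}(1+\mu(i))\le\mu(j)\qquad\text{for all }j.\tag{1}$$

Slack $S\ge1$ implies loss zero. The MT algorithm with access to $O$ then takes at most $\sum_j\mu(j)$ steps in expectation [2].

To see where the threshold comes from, bias every variable by $\delta$ toward an assignment $\sigma$. Put

$$S^*=(1-4\delta^2)^{-k/2},\qquad \rho=\frac{1+2\delta}{1-2\delta}.$$

A clause with $g$ true literals under $\sigma$ is violated with probability

$$\big(\tfrac12-\delta\big)^g\big(\tfrac12+\delta\big)^{k-g}=2^{-k}\cdot\rho^{\,k/2-g}\cdot\frac1{S^*}.\tag{2}$$

The oracle can thus gain over fair coins in two ways. One gain comes from a surplus of true literals, and the uniform algorithm turns out to collect it automatically. The other is the factor $S^*$, which is present even at $g=k/2$. We show that collecting more than a small part of this factor is hard.

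## III. Main results

### A. When no oracle is needed

**Theorem III.1.** *Let $0\le\delta<1/2$ and $\xi>0$. Suppose a $k$-CNF formula has a product oracle of bias at most $\delta$ and slack $(1+\xi)^2S^*$. Then the MT algorithm with the uniform oracle finds a solution in an expected number of steps at most*

$$\frac{m\ln(1+1/\xi)+(n/k)\ln S^*}{\ln(1+\xi)}.$$

The unknown oracle is used only to build a potential function. Resampling with fair coins costs at most $\ln S^*$ of relative entropy per step, and the slack pays for this. The proof is in Appendix A.

### B. Hard formulas with many true literals

For $k\ge6$, define

$$\Lambda_k=\begin{cases}3&\text{if }k+2\text{ is a power of two},\\ 2+\log_2(k+3)&\text{otherwise.}\end{cases}$$

**Theorem III.2.** *Fix $k\ge6$ and a rational $\varepsilon\in(0,1)$. There is a randomized polynomial-time reduction from SAT to $k$-CNF formulas in which each variable occurs at most $514\,k2^k/\varepsilon^2$ times. With probability at least $9/10$, the output satisfies the following.*

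1. *If the input is satisfiable, some assignment makes at least $k/2-\Lambda_k$ literals true in every clause.*
2. *If the input is unsatisfiable, then $m\ge1$ and every assignment violates at least $(1-\varepsilon)2^{-k}m$ clauses.*

Chan's theorem yields the first property for all but a small fraction of the clauses. That is insufficient for the LLL, since the exceptional clauses may form an unsatisfiable subformula. We therefore assemble each clause from two independent halves, on disjoint sets of variables. If one half has too few true literals, we make almost all literals of the *other* half true. On each side, the halves needing such a repair form a sparse, independent random set. The repairs then spread only through small components. Appendix B gives the proof.

### C. Limits on oracle factories

**Theorem III.3.** *Fix $k\ge6$, $\delta\in(0,1/2)$, a rational $\varepsilon\in(0,1)$, and $z\in[1,\infty]$. Suppose that*

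$$S_-:=\frac{\varepsilon^2S^*}{1400\,k^2\rho^{\Lambda_k}}\ge1.$$

*Let $\mathcal F$ be the class of $k$-CNF formulas with at most $514\,k2^k/\varepsilon^2$ occurrences per variable that have a product oracle of bias at most $\delta$ and slack $S_-$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm achieves either of the following with probability at least $2/3$ on every formula in $\mathcal F$.*

- *(a) Output an assignment $x$ with $\phi(x)<(1-\varepsilon)2^{-k}m$. In particular, it cannot output a solution.*
- *(b) Output a product oracle $O$, of any bias, and weights $\mu$ with $L_z(O,\mu)<(1-\varepsilon)2^{-k}m^{1/z}$.*

*The same holds for polynomial-size circuits unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

Every formula in $\mathcal F$ admits loss zero. Part (a) covers any efficient factory combined with any efficient solver, including factories that output correlated oracles. The circuit version covers polynomial-size networks with finite-precision weights, however long they are trained. The proof is in Appendix C.

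**Corollary III.4.** *Fix $\varepsilon$ as above.*

1. *For fixed $\delta>0$, the ratio $S^*/S_-$ is $k^{O(1)}$, and $S_-\ge1$ for large $k$. The ratio is $O(k^2)$ when $k+2$ is a power of two.*
2. *If $\delta=c\sqrt{\ln k/k}$ with fixed $c>1$, then $S_-\to\infty$. Thus, for any fixed slack, the conclusions of Theorem III.3 hold once $k$ is large.*
3. *If $\delta\le c/\sqrt k$ and $k\ge8c^2$, then slack $4e^{4c^2}$ suffices for the uniform MT algorithm to take $O(m+n)$ expected steps.*

*Proof.* The first claim follows from $\Lambda_k=O(\log k)$. For the second, $\ln S^*=2c^2\ln k+o(1)$ and $\rho^{\Lambda_k}\to1$. For the third, use $-\ln(1-y)\le2y$ for $0\le y\le1/2$, and apply Theorem III.1 with $\xi=1$. ∎

**Remark III.5.** If a product oracle has $P_O(j)<2^{-k}$, then rounding each variable to its likelier value satisfies $c_j$. Otherwise all $k$ factors of $P_O(j)$ would be at least $1/2$. So an oracle that beats fair coins on every clause encodes a solution, however small its bias.

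## IV. Conclusion and future work

For fixed bias and large width, the promise that a good product oracle exists has a computational threshold at slack $(1-4\delta^2)^{-k/2}$, up to a factor polynomial in $k$. The easy side is solved by the algorithm that uses no learning. On the hard side, under standard complexity assumptions, no efficient factory can guarantee a constant-factor improvement in the LLL loss.

These are worst-case statements for large $k$. They do not conflict with the gains measured in Ref. [1] on random 3-SAT and pseudo-industrial instances. They do show that a general guarantee for learned oracles needs more than the existence of a weak oracle with loss zero.

We have not determined the complexity for slack between $S_-$ and $S^*$. At constant slack, this leaves a factor of order $\sqrt{\ln k}$ between the easy and the hard values of the bias.

## Appendix A: Proof of the upper bound

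We first prove a statement for an arbitrary sampling oracle $R$, which may be correlated. Write $R_j$ and $O_j$ for the marginals on $V(c_j)$, and $D$ for relative entropy in nats.

**Lemma A.1.** *Let $O$ be a product oracle of full support, let $R$ be any oracle, and let $\xi>0$. Suppose $\lambda$ and $\mu$ satisfy, for all $j$,*

$$(1+\xi)P_O(j)\,e^{D(R_j\|O_j)}\le\lambda_j,\qquad \lambda_j\prod_{i\in\Gamma^+(j)}(1+\mu(i))\le\mu(j).$$

*Then the expected number of steps of the MT algorithm with oracle $R$ is at most*

$$\frac{\sum_j\ln(1+\mu(j))+D(R\|O)}{\ln(1+\xi)}.$$

*Proof.* Call two words over $[m]$ equivalent if, for each variable $v$, they have the same subword of letters $j$ with $v\in V(c_j)$. A *heap* $H$ is an equivalence class. Its weight $\lambda^H$ is the product of $\lambda_j$ over its letters, with multiplicity. We claim that

$$\sum_H\lambda^H\le\prod_j(1+\mu(j)).\tag{3}$$

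Choose a word representing $H$. The *level* of a letter is one plus the largest level of an earlier letter sharing a variable with it, or one if there is no such letter. Let $I_t$ be the set of letters at level $t$. Then $I_{t+1}\subseteq\Gamma^+(I_t)$. The sequence $(I_t)$ determines $H$, since levels strictly increase along the subword of each variable.

Let $Z_t(I)$ be the total weight of sequences of $t$ possibly empty sets that start with $I$ and obey this inclusion. Write $\lambda^I$ and $\mu^I$ for products over $I$. We have $Z_1(I)=\lambda^I\le\mu^I$, and by induction

$$Z_{t+1}(I)=\lambda^I\sum_{J\subseteq\Gamma^+(I)}Z_t(J)\le\lambda^I\prod_{i\in\Gamma^+(I)}(1+\mu(i))\le\mu^I.$$

Summing over $I$ and letting $t\to\infty$ proves (3).

For an assignment $y$, define $H\triangleright y$ by going through the letters of $H$ in order and setting the variables of each clause to its violating values. The result depends only on the heap. Put

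$$W(x)=\sum_{(H,y):\,H\triangleright y=x}\lambda^HP_O(y),\qquad f(x)=\frac{W(x)}{P_O(x)}.$$

The empty heap shows that $f\ge1$. Also $\mathbb E_Of=\sum_H\lambda^H$.

Suppose $x$ violates $c_j$, and let $\bar x$ be its restriction to the variables outside $c_j$. Appending the letter $j$ is an injective map on heaps that multiplies the weight by $\lambda_j$. Therefore

$$W(x)\ge\lambda_j\sum_{a\in\{0,1\}^{V(c_j)}}W(a,\bar x).$$

Since $P_O(x)=P_O(j)P_O(\bar x)$, this gives

$$\mathbb E_{a\sim O_j}f(a,\bar x)\le f(x)\,P_O(j)/\lambda_j.$$

Now use the inequality $\mathbb E_Q\ln g\le\ln\mathbb E_Pg+D(Q\|P)$, which follows from Jensen's inequality. If $x'$ results from resampling $c_j$ according to $R$, then

$$\mathbb E\ln f(x')\le\ln f(x)+\ln\frac{P_O(j)}{\lambda_j}+D(R_j\|O_j)\le\ln f(x)-\ln(1+\xi).$$

By the same inequality and (3), the initial expectation of $\ln f$ is at most $\sum_j\ln(1+\mu(j))+D(R\|O)$. The nonnegative potential $\ln f$ drops by at least $\ln(1+\xi)$ in expectation at every step. Summing over the steps proves the lemma. ∎

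*Proof of Theorem III.1.* Let $R$ be uniform. A variable with marginal $p$ under $O$ contributes

$$-\tfrac12\ln\big(4p(1-p)\big)\le\tfrac1k\ln S^*$$

to the relative entropy. Hence $D(R_j\|O_j)\le\ln S^*$ and $D(R\|O)\le(n/k)\ln S^*$.

Take $\mu$ from (1) and put $y_j=\mu(j)/(1+\mu(j))$. Condition (1) becomes

$$(1+\xi)^2S^*P_O(j)\le y_j\prod_{i\in\Gamma^+(j)\setminus\{j\}}(1-y_i).$$

Set $y'_j=y_j/(1+\xi)$ and $\mu'(j)=y'_j/(1-y'_j)\le1/\xi$. Then $\lambda_j=(1+\xi)S^*P_O(j)$ and $\mu'$ satisfy the hypotheses of Lemma A.1, which gives the stated bound. ∎

## Appendix B: Construction of the hard formulas

### 1. A distribution over clauses

We use the following form of Chan's main theorem, in which an instance is a $K$-player game.

**Theorem B.1 (Chan [4]).** *Let $K\ge3$ and $\eta_0>0$. Let $C$ be a proper subgroup of $\mathbb F_2^K$ whose uniform distribution has uniform, pairwise independent coordinates. There is a polynomial-time reduction from SAT to an explicit distribution over constraints*

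$$(x_{u_1},\dots,x_{u_K})+\beta\in C,$$

*where $\beta\in\mathbb F_2^K$ and each $u_i$ lies in the $i$-th of $K$ disjoint sets of variables. If the input is satisfiable, some assignment satisfies a random constraint with probability at least $1-\eta_0$. Otherwise, every assignment does so with probability at most $|C|2^{-K}+\eta_0$.*

Write $K=\sum_{i=1}^{b(K)}(2^{d_i}-1)$ greedily, always taking the largest possible term. The exponents strictly decrease, except that the last two may be equal. Hence $b(K)\le1+\log_2(K+1)$.

**Lemma B.2.** *For fixed $K\ge3$ and $\eta>0$, there is a polynomial-time reduction from SAT to an explicit distribution over clauses on $K$ distinct variables, with the following properties.*

1. *If the input is satisfiable, then under some assignment a random clause has at least $(K-b(K))/2$ true literals with probability at least $1-\eta$.*
2. *Otherwise, every assignment violates a random clause with probability at least $(1-\eta)2^{-K}$.*

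*Proof.* The simplex code of length $2^d-1$ consists of the words $(\langle a,y\rangle)_{y\in\mathbb F_2^d\setminus\{0\}}$ for $a\in\mathbb F_2^d$. Each word has at least $2^{d-1}-1$ zeros. Let $C$ be the direct product of the simplex codes with dimensions $d_1,\dots,d_{b(K)}$.

The coordinates of $C$ are distinct nonzero linear forms, so they are uniform and pairwise independent. The subgroup is proper because $d_1\ge2$. Every word of $C$ has at least $(K-b(K))/2$ zeros.

Apply Theorem B.1 with $\eta_0=\eta4^{-K}$. Draw a constraint $(u,\beta)$ and a uniform word $w\in\mathbf 1+C$. Output the clause that forbids $x_u+\beta=w$.

If the constraint holds, then $x_u+\beta+w\in\mathbf 1+C$. The Hamming weight of this word is the number of true literals, and it is at least $(K-b(K))/2$. This proves the first property.

For the second, fix $x$ and $s\in\mathbb F_2^K$. Adding $s_i$ to every variable of the $i$-th set gives another assignment. Soundness therefore bounds the probability that $x_u+\beta$ lies in *any* given coset of $C$ by $|C|2^{-K}+\eta_0$. The coset $\mathbf 1+C$ then has probability at least $|C|2^{-K}-2^K\eta_0$. Dividing by $|C|$, the clause is violated with probability at least $2^{-K}-2^K\eta_0=(1-\eta)2^{-K}$. ∎

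### 2. The reduction

Put

$$K_1=\lfloor k/2\rfloor,\quad K_2=\lceil k/2\rceil,\quad A=\lceil256/\varepsilon^2\rceil,\quad\Delta=2Ak2^k,\quad\eta=(12k\Delta)^{-4}.$$

Note that $\Delta\le514\,k2^k/\varepsilon^2$ and $\eta\le\varepsilon/8$.

Apply Lemma B.2 twice to the same input, with widths $K_1$ and $K_2$. This gives distributions $\mathcal D_1,\mathcal D_2$ on disjoint sets of variables, with union $U$. Let $\pi(u)$ be the probability that $u$ occurs in a clause drawn from its distribution. Then $\sum_u\pi(u)=k$.

Let $L$ be the maximum of $|U|$ and a sufficiently large constant depending on $k$ and $\varepsilon$. Put $N=L^6$ and $M=Ak2^kN$. Replace each variable $u$ by $\lceil N\pi(u)\rceil+L^5$ *copies*. There are at most $(k+2)N\le2kN$ copies in total.

A *half-clause on side $s$* is obtained by drawing a clause from $\mathcal D_s$ and replacing each variable by an independent uniform copy. A given copy occurs in it with probability at most $1/N$. Draw independent half-clauses $h_{s,j}$ for $s\in\{1,2\}$ and $j\in[M]$.

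Call a copy *heavy* if it occurs in more than $\Delta$ half-clauses. The output consists of those clauses $h_{1,j}\vee h_{2,j}$ that contain no heavy copy. Each variable of the output occurs at most $\Delta$ times.

### 3. Unsatisfiable inputs

Fix an assignment to the copies. Choosing one uniform copy of each $u$, independently, gives a random assignment to $U$. The variables in a half-clause are distinct, so Lemma B.2 shows that $h_{s,j}$ is violated with probability at least $(1-\eta)2^{-K_s}$.

The $M$ full clauses are thus violated independently, each with probability at least $(1-\varepsilon/4)2^{-k}$. By the Chernoff bound, fewer than $(1-\varepsilon/2)2^{-k}M$ are violated with probability at most

$$\exp\Big(-\frac{\varepsilon^2}{32}\cdot\frac34AkN\Big)\le e^{-6kN}.$$

A union bound over the at most $2^{2kN}$ assignments leaves failure probability at most $e^{-4kN}$.

It remains to count the deleted clauses. Condition on one clause and consider one of its copies. The number of other occurrences of that copy is dominated by a binomial variable of mean $M/N=\Delta/2$. The copy is therefore heavy with probability at most $e^{-\Delta/6}\le6/\Delta$.

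The expected number of deleted clauses is at most $6kM/\Delta$. By Markov's inequality, more than $(\varepsilon/4)2^{-k}M$ are deleted with probability less than $1/20$.

Outside these two events, every assignment violates at least $(1-3\varepsilon/4)2^{-k}M$ output clauses. Since $m\le M$, this proves part 2 of Theorem III.2.

### 4. Satisfiable inputs

Take the assignments from Lemma B.2, and give each copy the value of its original. Call $h_{s,j}$ *poor* if it has fewer than $(K_s-b(K_s))/2$ true literals. This has probability at most $\eta$ and depends only on $h_{s,j}$.

Fix a side $s$, write $K=K_s$, and put $T=\lceil\log_2M\rceil+10$. A set of half-clauses *covers* the copies occurring in its members.

**Lemma B.3.** *With probability $1-o(1)$ as $L\to\infty$, every set of $t\le KT+1$ half-clauses on side $s$ covers at least $(K-\frac32)t$ copies.*

*Proof.* Fix $t$ indices and condition on the corresponding clauses drawn from $\mathcal D_s$. Reveal the $Kt$ copies one at a time. Each repeats an earlier copy with conditional probability at most $Kt/L^5<1$. Failure requires more than $3t/2$ repeats. The total failure probability is therefore at most

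$$\sum_{t=1}^{KT+1}\Big(M\,2^K(Kt)^{3/2}L^{-15/2}\Big)^t.$$

This is $o(1)$, because $M=O(L^6)$ and $T=O(\log L)$. ∎

Let $J_s$ be the set of indices $j$ for which $h_{s,j}$ has no heavy copy. Join two such indices if their half-clauses on side $s$ share a copy. This graph has degree at most $k\Delta$ and depends only on side $s$.

Call $j\in J_s$ a *seed* if the opposite half $h_{3-s,j}$ is poor. Conditional on side $s$, the indices are seeds independently, each with probability at most $\eta$.

Build a set $B_s\subseteq J_s$, starting from the empty set. Add one index $j$ at a time, provided that $j$ is a seed or that $h_{s,j}$ contains at least two copies covered by the current set. Stop when no index can be added. Closures of this kind are familiar from proof complexity [17]. The next proof uses the intermediate-size argument of Aizenman and Lebowitz [18].

**Lemma B.4.** *Except with probability $2^{-10}+o(1)$, the conclusion of Lemma B.3 holds and every connected component of $B_s$ has at most $T$ members.*

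*Proof.* Suppose the conclusion of Lemma B.3 holds. Consider the first time that a component $B'$ has more than $T$ members. A new half-clause meets at most $K$ existing components, so $t=|B'|\le KT+1$.

Each non-seed in $B'$ contains two copies covered by earlier members of $B'$. If $B'$ has $r$ seeds, it follows that

$$(K-\tfrac32)t\le\#\{\text{copies covered by }B'\}\le Kr+(K-2)(t-r).$$

Hence $r\ge t/4$.

Now condition on side $s$. The graph on $J_s$ has at most $M(ek\Delta)^t$ connected sets of size $t$, by the standard count for graphs of bounded degree. A given such set has at least $t/4$ seeds with probability at most $2^t\eta^{t/4}$. The probability that this happens for some connected set with $t>T$ is at most

$$\sum_{t>T}M\big(2ek\Delta\,\eta^{1/4}\big)^t\le\sum_{t>T}M2^{-t}\le2^{-10}.\qquad∎$$

Assume the conclusion of Lemma B.4 on both sides. Any $t$ members of a component of $B_s$ cover at least $(K_s-2)t$ copies. By Hall's theorem, we can allocate to each member $K_s-2$ of its own copies, with no copy allocated twice. Different components cover disjoint sets of copies, so their allocations do not conflict.

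Reset each allocated copy so that the corresponding literal of its owner is true. A half-clause in $B_s$ now has at least $K_s-2$ true literals. A half-clause in $J_s\setminus B_s$ contains at most one covered copy, so it loses at most one true literal.

Consider an output clause, with index $j\in J_1\cap J_2$.

- If $j\in B_1\cup B_2$, the clause has at least $K_1-2\ge k/2-5/2$ true literals.
- Otherwise $j$ is a seed on neither side, so neither half was poor. The clause then has at least $\frac12\big(k-b(K_1)-b(K_2)\big)-2$ true literals.

If $k+2$ is a power of two, then $b(K_1)=b(K_2)=1$. In general, $b(K_s)\le\log_2(k+3)$. So every output clause has at least $k/2-\Lambda_k$ true literals. The failure probability is at most $2^{-9}+o(1)$, which is below $1/10$ by the choice of $L$. This completes the proof of Theorem III.2. ∎

## Appendix C: Proof of the lower bound for oracle factories

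Run the reduction of Theorem III.2. Suppose first that the input is satisfiable and the reduction succeeds, with assignment $\sigma$. Let $O$ agree with $\sigma$ on each variable independently with probability $\frac12+\delta$. By (2),

$$P_O(j)\le2^{-k}\rho^{\Lambda_k}/S^*\qquad\text{for all }j.$$

Put $d=k\Delta$, so that $|\Gamma^+(j)|\le d$, and take $\mu\equiv1/(d-1)$. Then

$$\frac{(1+\mu)^d}{\mu}\le ed\le\frac{1400\,k^22^k}{\varepsilon^2}.$$

Thus (1) holds with $S=S_-$, and the output formula lies in $\mathcal F$.

Suppose an algorithm achieves (a). Run it on the output formula, stopping it at its polynomial time bound. Accept if it returns an assignment with $\phi(x)<(1-\varepsilon)2^{-k}m$. A satisfiable input is accepted with probability at least $\frac9{10}\cdot\frac23=\frac35$. An unsatisfiable input is accepted with probability at most $\frac1{10}$. Repetition gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

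Suppose instead that an algorithm achieves (b), with rational output. By Hölder's inequality, a successful output satisfies

$$L_1(O,\mu)\le m^{1-1/z}L_z(O,\mu)<(1-\varepsilon)2^{-k}m.$$

Compute $L_1(O,\mu)$ and accept if it is below $(1-\varepsilon)2^{-k}m$. By Proposition II.1, this is impossible when every assignment violates at least that many clauses. The acceptance probabilities are therefore bounded as before.

For polynomial-size circuits, the same tests place SAT in $\mathsf{BPP/poly}=\mathsf{P/poly}$. This proves Theorem III.3. ∎
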